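\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\title{The detectable memory of Maurer's universal statistical test and its improved tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Maurer's test is called universal because its statistic measures the entropy of a source as the block length $L$ tends to infinity.
However, this test and its improvements by Coron and by Yamamoto and Liu are always run with a fixed $L$.
We ask how much memory a non-random source needs in order to escape them.
For Yamamoto and Liu's test, one bit is enough at every $L$.
If their flipping keeps a one with probability at least $2/3$, a biased memoryless source even reproduces the reference distribution exactly.
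For Maurer's test and Coron's test, we prove that the answer is exactly $L$ for all sufficiently large $L$.
Every source with memory $M<L$ and per bit entropy $H$ lowers the expected statistic by at least $(1-o(1))(L-M-0.8327\ldots)(1-H)$, uniformly in the source, and the constant is optimal.
In contrast, there are sources with memory $L$ and arbitrarily small entropy which leave the expected statistic unchanged.
\end{abstract}

\section{Introduction}
A generator of cryptographic keys has to be checked for statistical defects, and randomness tests are the usual tool.
Two kinds of guarantee are needed for such a test.
A truly random sequence should be rejected with the stated probability, and a sufficiently long output of a defective generator should be rejected.

This paper concerns three related tests.
Maurer's universal statistical test \cite{Maurer}, which belongs to NIST SP800-22 \cite{NIST}, cuts a sequence into $L$-bit blocks and averages the logarithms of the distances between equal blocks.
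Coron \cite{Coron} replaced the logarithm by a harmonic sum, whose expected value equals the block entropy when the blocks are independent.
Yamamoto and Liu \cite{YL} change ones to zeros at random before Coron's test in order to raise its sensitivity.
Hikima, Iwasaki and Umeno \cite{HIU} supplied the first kind of guarantee.
They proved that the three reference distributions are asymptotically normal, and derived the variance for Yamamoto and Liu's test.

The second kind of guarantee has rested on limit theorems.
Maurer showed that, for a fixed ergodic source with finite memory, the expected statistic divided by $L$ tends to the per bit entropy.
The constant term was studied by Coron and Naccache \cite{CN}, and for return times of Markov and mixing processes in Refs.~\cite{CK,AG,Kim}.
In these results the source is fixed before $L$ grows, so they do not provide one value of $L$ which works against all sources with a given memory.
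For fixed $L$, Alcocer-P\'erez, G\'omez and G\'omez-P\'erez \cite[proof of Theorem 3.7]{AGG} bound Maurer's statistic by the empirical block entropy.
For a truly random sequence this bound exceeds the statistic by about $0.83$ bits, so it guarantees detection only of defects larger than that.

We therefore ask for the least memory $M^*$ of a non-random ergodic source which a test with block length $L$ fails to detect.
As far as we know, this quantity has not been studied.
The first problem is to find undetected sources.
We show that Yamamoto and Liu's test is not universal: for every $L$ it has $M^*=0$ or $M^*=1$, according to the flipping probability.
For the other two tests we show $M^*\leq L$.

The second problem is to prove that Maurer's test and Coron's test miss nothing with shorter memory.
Let $\gamma=0.5772\ldots$ be Euler's constant.
We prove that a source with memory $M<L$ and per bit entropy $H_\cS$ lowers the expected statistic, measured in bits, by at least
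\begin{align}
\left(1-O\left(\frac1{\ln L}\right)\right)\left(L-M-\frac{\gamma}{\ln2}\right)(1-H_\cS).
\end{align}
The implied constant is absolute, and no mixing rate or lower bound on the transition probabilities is assumed.
Since $\gamma<\ln2$, it follows that $M^*=L$ for all large $L$.
The proof needs $L$ far beyond the range $6\leq L\leq16$ of SP800-22.
For every $L\geq6$, we prove the partial result that all sufficiently weak defects with memory less than $L$ are detected.

Section 2 recalls the tests and defines detection.
Section 3 constructs undetected sources.
Section 4 proves the lower bound and its optimality, and section 5 concludes the paper.

\section{The three tests and detection of a source}
A source $\cS$ is a stationary binary process $(x_i)_{i\in\mathbb Z}$, and $H_\cS\in[0,1]$ is its per bit entropy.
It has memory $M$ if the conditional distribution of a bit given the past depends only on the preceding $M$ bits.
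Such a source is called ergodic if the Markov chain of its $M$-bit words of positive probability is irreducible and aperiodic.
As in Ref.~\cite{HIU}, $R^{(p)}$ denotes independent bits which equal one with probability $p$.
Every source other than $R^{(0.5)}$ is called non-random, which is equivalent to $H_\cS<1$.
We write $H(p)$ for the binary entropy in bits, and put $m=2^L$.

\subsection{Maurer's test and Coron's test}
Let $b_n$ be the $n$-th non-overlapping $L$-bit block of the tested sequence.
Let $A_n$ be the least $k\geq1$ with $b_{n-k}=b_n$, and let $A_n=n$ if there is no such $k$.
With $Q$ blocks for initialization and $K$ blocks for testing, the statistic is
\begin{align}
f=\frac1K\sum_{n=Q+1}^{Q+K}\varphi(A_n),\qquad
\varphi(k)=\begin{cases}\ln k&(\text{Maurer's test}),\\ \sum_{i=1}^{k-1}1/i&(\text{Coron's test}).\end{cases}
\end{align}
This is $\ln2$ times the usual statistic.
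The difference $\kappa(k)=\sum_{i<k}1/i-\ln k$ increases from $\kappa(1)=0$ to $\gamma$.

To treat both tests together, we write $s=1-z$ throughout and use
\begin{align}\label{rep}
\varphi(k)=\int_0^1(1-z^{k-1})w(z)\,dz,\qquad \frac1s-1\leq w(z)\leq\frac1s,
\end{align}
where $w(z)=-1/\ln z$ for Maurer's test and $w(z)=1/s$ for Coron's test.
The mean of $\varphi$ under the geometric distribution $p(1-p)^{k-1}$ is
\begin{align}\label{Gamma}
\Gamma(p)=\int_0^1\frac{(1-p)s}{s+zp}w(z)\,dz.
\end{align}
For Coron's test $\Gamma(p)=-\ln p$.
Hence $\Gamma(p)\geq-\ln p-\gamma$ for Maurer's test.
The reference distribution has mean $F_0=\Gamma(1/m)$ and variance of order $1/K$.
Thus the test rejects when $\sqrt K|f-F_0|$ exceeds a threshold which has a positive finite limit as $K\to\infty$.

\subsection{Yamamoto and Liu's test}
Fix $0<\alpha<1$.
Each one of the sequence is independently kept with probability $\alpha$, and is otherwise changed to zero.
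We write $\hat\cS$ for the flipped source.
Coron's statistic is computed from the flipped sequence and compared with its distribution under $R^{(\alpha/2)}$, whose mean is $LH(\alpha/2)\ln2$.
The suggested value is $\alpha=0.66$ \cite{YL,HIU}.

\subsection{Detection of a source}
We say that a test \emph{detects} a source if the rejection probability tends to one as $K\to\infty$ with $L$ and $Q$ fixed.
For a source we can define $A_n$ from the infinite past, and we then put $F(\cS)=\E[\varphi(A_0)]$.
Kac's lemma \cite{Kac} states that
\begin{align}\label{Kac}
\E[A_0\mid b_0=a]\leq1/\pi_a,\qquad\text{where }\pi_a=\Pr[b_0=a].
\end{align}

\begin{lem}\label{cont}
The map $F$ is affine and continuous under weak convergence of sources.
\end{lem}
\begin{proof}
The variable $\varphi(\min\{A_0,k\})$ depends on finitely many bits.
By (\ref{Kac}), $\E[A_0]\leq m$.
Since $\varphi(k)=o(k)$, the mean of this variable converges to $F(\cS)$ uniformly in $\cS$ as $k\to\infty$.
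\end{proof}

\begin{lem}\label{detect}
Let $\cS$ be an ergodic source with finite memory.
Maurer's test or Coron's test detects $\cS$ if and only if $F(\cS)\neq F_0$.
Yamamoto and Liu's test detects $\cS$ if and only if $F(\hat\cS)\neq LH(\alpha/2)\ln2$.
\end{lem}
\begin{proof}
Using the infinite past changes $A_n$ only at the at most $m$ first occurrences of blocks, which does not affect the limits below.
The blocks, flipped or not, are functions of an irreducible aperiodic finite Markov chain.
This chain is $\phi$-mixing at an exponential rate.
Moreover $A_0$ has an exponential tail, so $\varphi(\min\{A_0,k\})$ approximates $\varphi(A_0)$ in mean square at an exponential rate.
Under these two conditions, the central limit theorem \cite[Theorem 21.1]{Bil} shows that $\sqrt K(f-\E[\varphi(A_0)])$ converges to a centered normal distribution, possibly degenerate.
Therefore the acceptance probability tends to zero if $\E[\varphi(A_0)]$ differs from the reference mean, and has a positive limit otherwise.
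\end{proof}

In particular, the statistic of an undetected source converges to the same value as that of a truly random source.
Its variance may be different.

Suppose that the memory is at most $L$.
Then the blocks form a Markov chain on $\{a:\pi_a>0\}$, with transition matrix $P$.
Put
\begin{align}
G_a(z)=\sum_{n\geq0}P^n(a,a)z^n,\qquad G_a^0(z)=\frac{s+z\pi_a}{s}.
\end{align}
The second function is the value of the first for independent blocks.
Given $b_0=a$, the variable $A_0$ is distributed as the first return time to $a$, whose generating function is $1-1/G_a(z)$.
By (\ref{rep}), we obtain
\begin{align}
F(\cS)&=\sum_a\pi_a\Gamma(\pi_a)+\sum_a\pi_ae_a,\label{decomp}\\
e_a&:=\E[\varphi(A_0)\mid b_0=a]-\Gamma(\pi_a)=\int_0^1\left(\frac1{G_a(z)}-\frac1{G^0_a(z)}\right)\frac{w(z)}z\,dz.\label{ea}
\end{align}
The second sum in (\ref{decomp}) is the effect of the dependence between blocks.
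We also use
\begin{align}\label{Lambda}
\Lambda(p):=\int_0^1\frac{s^2w(z)}{(s+zp)^2}\,dz,\qquad
|(p\Lambda(p))'|\leq\Lambda(p)\leq\frac12+\ln\frac1p.
\end{align}
The first inequality follows by differentiation, and the second from $s+zp\geq\max\{s,p\}$.

\section{Construction of undetected sources}
\subsection{Yamamoto and Liu's test}
After flipping, a truly random source no longer maximizes the entropy, and other sources can attain the same value.

\begin{thm}\label{YLthm}
Let $L\geq1$.
\begin{enumerate}
\item[(i)] If $2/3\leq\alpha<1$, the statistic of Yamamoto and Liu's test has the same distribution under $R^{(1/\alpha-1/2)}$ as under $R^{(0.5)}$, for all $Q$ and $K$.
Thus $M^*=0$.
\item[(ii)] If $0<\alpha<2/3$, the test detects every non-random source with memory $0$.
For every $\varepsilon>0$, it fails to detect some ergodic source with memory $1$ and $H_\cS<\varepsilon$.
Thus $M^*=1$.
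\end{enumerate}
\end{thm}
\begin{proof}
Flipping turns $R^{(p)}$ into $R^{(\alpha p)}$.
For $p=1/\alpha-1/2$, the result is $R^{(1-\alpha/2)}$, whose bitwise complement is $R^{(\alpha/2)}$.
Complementing a sequence changes no $A_n$, which proves (i).

Let $\alpha<2/3$.
The equation $H(\alpha p)=H(\alpha/2)$ has only the solution $p=1/2$ in $[0,1]$, so lemma \ref{detect} gives the first claim of (ii).
For $p,\zeta\in(0,1)$, let $\cS_{p,\zeta}$ be the Markov source which moves from $0$ to $1$ with probability $\zeta p$, and from $1$ to $0$ with probability $\zeta(1-p)$.
As $\zeta\to0$, its entropy tends to zero uniformly in $p$, and it converges to the mixture of $R^{(1)}$ and $R^{(0)}$ with weights $p$ and $1-p$.
By lemma \ref{cont},
\begin{align}
\lim_{\zeta\to0}F(\hat\cS_{p,\zeta})=pLH(\alpha)\ln2.
\end{align}
Since $H(\alpha)>H(\alpha/2)$, we can choose $0<p_0<H(\alpha/2)/H(\alpha)<p_1<1$.
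For small $\zeta$, the intermediate value theorem gives $p\in(p_0,p_1)$ with $F(\hat\cS_{p,\zeta})=LH(\alpha/2)\ln2$.
\end{proof}

For $\alpha=2/3$, the source in (i) is the constant sequence $111\cdots$, which therefore passes exactly as often as a truly random sequence.
The suggested value $0.66$ lies just below this point and falls under (ii).

\subsection{Maurer's test and Coron's test}
We use the following construction from the theory of shift registers \cite{Golomb}.

\begin{lem}\label{cycle}
For $1\leq T<2^n$, there is a binary sequence of period $T$ whose $T$ windows of $n$ bits are distinct and nonzero.
\end{lem}
\begin{proof}
Let $y_i$ be the windows of a maximal-length linear shift register sequence of degree $n$.
This sequence settles the case $T=2^n-1$.
For smaller $T$, the sum $y_i\oplus y_{i+T}$ runs through all nonzero words, so it equals $10\cdots0$ for some $i$.
Then $y_{i+1}$ can follow $y_{i+T}$, and $y_{i+1},\dots,y_{i+T}$ is the required cycle.
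\end{proof}

Let $\mathcal C_{n,T}$ be this sequence with a uniformly random phase.
It is a source with memory $n$ and entropy zero.
If $n\leq L$ and $T$ is coprime to $L$, then $A_0=T$, and so $F(\mathcal C_{n,T})=\varphi(T)$.

\begin{thm}\label{memoryL}
Consider Maurer's test or Coron's test, and let $\varepsilon>0$.
\begin{enumerate}
\item[(i)] For $L\geq3$, some ergodic source with memory $L$ and $H_\cS<\varepsilon$ is not detected.
\item[(ii)] For $L\geq1$, some ergodic source with memory $L$ and $1-\varepsilon<H_\cS<1$ is not detected.
\end{enumerate}
\end{thm}
\begin{proof}
(i) Let $T$ be the largest integer below $m$ which is coprime to $L$, and let $\mathcal C=\mathcal C_{L,T}$.
We have $T=m-1$ for $L=3,4$ and $T\geq m-L$ in general, so $T\geq27m/32$.
The difference $F(\mathcal C)-F_0$ equals $\kappa(T)-\ln(m/T)$ for Coron's test.
For Maurer's test it equals $\E[\kappa(A_0)]-\ln(m/T)$, with the mean taken under $R^{(0.5)}$.
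Both are at least $\frac78(1-\ln2)-\ln\frac{32}{27}>0$.
On the other hand, $F(R^{(0)})=0<F_0$.

Consider the mixture of distributions
\begin{align}
(1-\zeta)\{p\,\mathcal C+(1-p)R^{(0)}\}+\zeta R^{(0.5)},\qquad 0\leq p\leq1.
\end{align}
For $\zeta>0$, let $\cS_{p,\zeta}$ be the source with memory $L$ whose $(L+1)$-bit words have the same distribution as in this mixture.
Its transition probabilities are positive and continuous in $p$, so it is ergodic and depends continuously on $p$.
Its entropy is the conditional entropy, in the mixture, of a bit given the preceding $L$ bits.
This is continuous in $(p,\zeta)$ and vanishes at $\zeta=0$, because $\mathcal C$ has no zero window.
Hence it tends to zero uniformly in $p$.

The sources $R^{(0)}$ and $\mathcal C$ are determined by the distributions of their $(L+1)$-bit words.
Therefore $\cS_{0,\zeta}\to R^{(0)}$ and $\cS_{1,\zeta}\to\mathcal C$ as $\zeta\to0$.
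By lemma \ref{cont}, for small $\zeta$ there is $p$ with $F(\cS_{p,\zeta})=F_0$.

(ii) Consider the source in which $x_i$ repeats $x_{i-L}$ with probability $(1+\zeta)/2$.
It has $\pi_a=1/m$ and $P^n(a,a)=(1+\zeta^n)^L/m$.
By (\ref{decomp}) and (\ref{ea}),
\begin{align}
F=F_0-\frac{L}{m}\Lambda(1/m)\zeta+O(\zeta^2)\qquad(\zeta\to0).
\end{align}
Thus $F-F_0$ takes both signs in every small punctured ball around $(\frac12,\dots,\frac12)$ in the $m$-dimensional space of transition probabilities.
Such a ball is connected, so it contains a zero of $F-F_0$.
\end{proof}

\section{Detection of the sources with memory less than $L$}
In this section, we consider Maurer's test or Coron's test, and a source with memory $M<L$ which need not be ergodic.
Until the end of section \ref{large}, all implied constants are absolute.

The first sum in (\ref{decomp}) falls short of $F_0$ by nearly the entropy deficit of a block.
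We have to show that the second sum cannot make up this loss.
A block whose last bit is almost determined by its other bits can have $e_a$ close to $\gamma$.
We show that the total probability of these blocks is at most about $1-H_\cS$, and that the other blocks give only a negligible gain.

\subsection{The entropy deficit}
We write $\langle\,\cdot\,\rangle$ for the uniform average over all $m$ blocks, and define
\begin{gather}
D=\sum_a\pi_a\ln(m\pi_a),\qquad \delta=(1-H_\cS)\ln2,\qquad \nu(a,b)=\Pr[b_0=a,\,b_1=b],\\
c(a,b)=\frac{\nu(a,b)+\nu(b,a)}2,\qquad j(a,b)=\frac{\nu(a,b)-\nu(b,a)}2.
\end{gather}
We have $|j|\leq c$, $\sum_bc(a,b)=\pi_a$ and $\sum_bj(a,b)=0$.

Let $\bar a$ be $a$ with its last bit complemented.
Put $q(a)=\pi_a/(\pi_a+\pi_{\bar a})$, with $q(a)=1/2$ if the denominator is zero, and put $\beta(a)=2q(a)-1$.
Since $M<L$, the numbers $q(a)$ are the transition probabilities of the source.
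Hence
\begin{align}\label{diag}
mP(a,a)=\prod_{i=1}^L(1+\beta_i(a)),
\end{align}
where $\beta_i(a)$ is the value of $\beta$ at the $i$-th cyclic rotation of $a$.
Finally, put $u(a)=m\pi_a-1$ and $v=\sum_{i=1}^L\beta_i$.
Since $\beta(\bar a)=-\beta(a)$, we have $\langle u\rangle=\langle v\rangle=0$.

\begin{lem}\label{basic}
The following estimates hold.
\begin{enumerate}
\item[(i)] $(L-M)\delta\leq D\leq L\delta$.
\item[(ii)] $\sum_a(\sqrt{\pi_a}-m^{-1/2})^2\leq D$ and $\sum_{a,b}(\sqrt{\nu(a,b)}-1/m)^2\leq(L+1)D$.
The latter also holds with $c$ in place of $\nu$.
\item[(iii)] $\pi(\{a:m\pi_a>y\})\leq D/(\ln y-1)$ for $y>e$.
\item[(iv)] $\langle\beta^2\rangle=O(D)$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $D_n$ be the relative entropy of $n$ consecutive bits with respect to the uniform distribution.
The increments $D_n-D_{n-1}$ are nonnegative and nondecreasing, and equal $\delta$ for $n>M$.
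This gives (i) and $D_{2L}=D+L\delta\leq(L+1)D$.
The squared Hellinger distance is convex and is at most the relative entropy, which gives (ii).
All terms of $D=\sum_a(\pi_a\ln(m\pi_a)-\pi_a+1/m)$ are nonnegative, which gives (iii).

Put $y=\sqrt{m\pi_a}$ and $\bar y=\sqrt{m\pi_{\bar a}}$.
If $y^2+\bar y^2\geq1$, then $|\beta(a)|\leq\sqrt2|y-\bar y|$.
Otherwise $\min\{y,\bar y\}<1/\sqrt2$, while $|\beta(a)|\leq1$.
In both cases $\beta(a)^2=O((y-1)^2+(\bar y-1)^2)$, and (iv) follows from (ii).
\end{proof}

\begin{lem}\label{concave}
We have $\sum_a\pi_a\Gamma(\pi_a)\leq F_0-(1-4/\ln m)D$.
\end{lem}
\begin{proof}
By (\ref{rep}) and (\ref{Gamma}),
\begin{align}\label{second}
-(p\Gamma(p))''=2\int_0^1\frac{s^2w(z)}{(s+zp)^3}\,dz\geq\frac1p-\frac{2\ln(1/p)}{1-p}\geq\frac{1-2\sqrt p}{p}.
\end{align}
Taylor's formula at $1/m$ gives
\begin{align}
F_0-\sum_a\pi_a\Gamma(\pi_a)\geq\sum_a\int_{1/m}^{\pi_a}(\pi_a-y)(1-2\sqrt y)\frac{dy}y.
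\end{align}
Without the factor $1-2\sqrt y$, the right-hand side equals $D$.
If $\pi_a\leq1/m$, then $2\sqrt y\leq4/\ln m$ on the interval of integration.
If $\pi_a>1/m$, the weight $\pi_a-y$ is decreasing.
The weighted mean of $2\sqrt y$ is then at most its mean over $[1/m,1]$ with respect to $dy/y$, which is at most $4/\ln m$.
\end{proof}

\subsection{The return time to one block}
For a function $h$ on the blocks, define
\begin{align}
\cE(h)=\frac12\sum_{a,b}c(a,b)(h(a)-h(b))^2,\qquad J_a(h)=\sum_bj(a,b)(h(b)-h(a)).
\end{align}
Let $\rho_a$ be the least nonnegative number such that $J_a(h)^2\leq\rho_a\cE(h)$ for all $h$.
It is finite by the Cauchy--Schwarz inequality.
Part (i) of the next lemma is the familiar bound from Jensen's inequality, as in Ref.~\cite{AGG}.
Part (ii) uses the idea of the Dirichlet principle for non-reversible chains \cite{GL}, and we prove the form that we need.

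\begin{lem}\label{one}
Let $\pi_a>0$ and $0<\theta\leq1$. Then
\begin{enumerate}
\item[(i)] $e_a\leq\gamma$,
\item[(ii)] $e_a\leq\Lambda(\pi_a)\{\pi_a-P(a,a)+\rho_a/\pi_a\}$,
\item[(iii)] $e_a\leq(\frac12+\ln\frac1\theta)(\pi_a+\rho_a/\pi_a)+\theta$.
\end{enumerate}
\end{lem}
\begin{proof}
By (\ref{Kac}), $\E[\ln A_0\mid b_0=a]\leq-\ln\pi_a$.
Together with $0\leq\kappa\leq\gamma$, this gives (i) for both tests.

Fix $0<z<1$.
On functions on the support of $\pi$, let $(\cdot,\cdot)$ be the inner product with $\|h\|^2=s\sum_b\pi_bh(b)^2+z\cE(h)$.
Since $\nu=c+j$,
\begin{align}\label{form}
\sum_b\pi_bh(b)\,[(I-zP)h'](b)=(h,h')-z\sum_{b,b'}h(b)j(b,b')h'(b').
\end{align}
Put $\lambda=1/G^0_a(z)$, $h_0=1-\lambda+\lambda\mathbf 1_a$ and $h_1=(I-zP)^{-1}\mathbf 1_a$.
Define $h_2$ by $J_a(h)=(h_2,h)$ for all $h$.
Then $\|h_2\|^2\leq\rho_a/z$ and $(h_2,h_0)=J_a(h_0)=0$.

We apply (\ref{form}) with $h'=h_1$, first for $h=h_1$ and then for $h=h_0$.
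Since $j$ is antisymmetric with zero row sums, we get
\begin{align}
\pi_aG_a(z)=\|h_1\|^2,\qquad \pi_a=(h_0-z\lambda h_2,h_1).
\end{align}
The Cauchy--Schwarz inequality now gives $\pi_a/G_a(z)\leq\|h_0\|^2+z\lambda^2\rho_a$.
Here
\begin{align*}
\|h_0\|^2&=s\{\pi_a+(1-\pi_a)(1-\lambda)^2\}+z\lambda^2\pi_a(1-P(a,a))\\
&=\pi_a\lambda+z\lambda^2\pi_a(\pi_a-P(a,a)).
\end{align*}
Therefore
\begin{align}\label{point}
\frac1z\left(\frac1{G_a(z)}-\frac1{G_a^0(z)}\right)\leq\frac{s^2}{(s+z\pi_a)^2}\left(\pi_a-P(a,a)+\frac{\rho_a}{\pi_a}\right),
\end{align}
and (ii) follows from (\ref{ea}).

For (iii), we use (\ref{point}) only for $s\leq\pi_a/\theta$ and drop the term $-P(a,a)$.
The integral of $s/\max\{s,\pi_a\}^2$ over this range is at most $\frac12+\ln\frac1\theta$.
For $s>\pi_a/\theta$, the inequality $G_a\geq1$ bounds the integrand of (\ref{ea}) by $\pi_a/s^2$, whose integral is at most $\theta$.
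\end{proof}

\subsection{The sum over the blocks}
From now until the end of section \ref{large}, $L$ exceeds a sufficiently large absolute constant.
Put $\eta=L^{-1/4}$ and $t=L^{-5}$.
We call a pair $(a,b)$ \emph{heavy} if $c(a,b)>t/m$.
Let $k_a$ be the sum of $c(a,b)$ over all $b$ for which $(a,b)$ is heavy.
Define
\begin{align}
V&=\{a:q(a)>1-\eta\},\\
W_0&=\{a\notin V:1/L\leq m\pi_a\leq L\},\\
W&=\{a\in W_0:k_a\leq\pi_a/2\}.
\end{align}
Since $1-H_\cS=\E[1-H(q(b_0))]$, we have
\begin{align}\label{V}
\pi(V)\leq\frac{1-H_\cS}{1-H(\eta)}=O(D).
\end{align}

\begin{lem}\label{heavy}
We have $\sum_{a\in W_0}k_a=O(L^{-1/4}D)$.
\end{lem}
\begin{proof}
Since $c(a,b)\leq\max\{\nu(a,b),\nu(b,a)\}$, the sum is at most
\begin{align}\label{two}
\Pr[b_0\in W_0,\ \nu(b_0,b_1)>t/m]+\Pr[b_1\in W_0,\ \nu(b_0,b_1)>t/m].
\end{align}
By lemma \ref{basic}(iii), we can discard the event $m\pi_{b_0}>e^{\sqrt L}$ at a cost of $O(D/\sqrt L)$.
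On the remaining part of either event, $P(b_0,b_1)>te^{-\sqrt L}\geq e^{-2\sqrt L}$.

Call a bit \emph{forced} if the $L$-bit window ending at it belongs to $V$, and \emph{free} otherwise.
Each free bit of $b_1$ contributes a factor at most $e^{-\eta}$ to $P(b_0,b_1)$.
Thus $b_1$ has at most $n_0=2L^{3/4}$ free bits.
Let $E_i$ be the event that bit $i$ is free and at most $n_0$ of the next $L-1$ bits are free.
The remaining part of the first event in (\ref{two}) implies $E_i$ for the last position $i$ of $b_0$.
By stationarity,
\begin{align*}
(L-1-n_0)\Pr[E_0]&\leq\sum_{i=1}^{L-1}\Pr[E_0,\ \text{bit $i$ is forced}]\\
&=\sum_{i=1}^{L-1}\Pr[E_{-i},\ \text{bit $0$ is forced}]\leq(n_0+1)\pi(V).
\end{align*}
The last step holds because at most $n_0+1$ of $E_{-L+1},\dots,E_{-1}$ occur together.
Indeed, the positions of all the others are free bits among the $L-1$ bits after the earliest one.
Hence $\Pr[E_0]=O(L^{-1/4}D)$ by (\ref{V}).

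In the second event of (\ref{two}), the last bit of $b_1$ is free.
The same count applies with the preceding $L-1$ bits in place of the next $L-1$ bits.
\end{proof}

\begin{lem}\label{W}
We have $|W^c|=O(LmD)$ and $\pi(W^c)\leq1-H_\cS+O(D/\ln L)$.
\end{lem}
\begin{proof}
Lemma \ref{basic}(iv) gives $|V|=O(mD)$, and (\ref{V}) gives $\pi(V)\leq1-H_\cS+O(H(\eta)D)$.
By lemma \ref{basic}(ii), only $O(mD)$ blocks have $m\pi_a\notin[1/L,L]$.
Those with $m\pi_a<1/L$ therefore have total probability $O(D/L)$.
Those with $m\pi_a>L$ have total probability $O(D/\ln L)$ by lemma \ref{basic}(iii).
Finally, lemma \ref{heavy} gives $\pi(W_0\setminus W)=O(L^{-1/4}D)$, and each block of $W_0$ has probability at least $1/(Lm)$.
\end{proof}

The next lemma replaces a mixing assumption.
The chain may have slow modes, but after the heavy pairs are removed there are few of them, and each has a bounded effect.

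\begin{lem}\label{rho}
There are numbers $r_a\geq0$ such that $\rho_a\leq6k_a+r_a$ for $a\in W$, and $\sum_{a\in W}r_a=O(D/L^2)$.
\end{lem}
\begin{proof}
We may assume that $W$ is not empty.
Let $\tilde c$ and $\tilde j$ agree with $c$ and $j$ on the pairs which are not heavy and have at least one member in $W$, and let them vanish on the other pairs.
Define $\tilde\cE$ and $\tilde J_a$ from them, and put $d_a=\sum_b\tilde c(a,b)$.
Then $\tilde c\leq t/m$ and $\tilde\cE\leq\cE$.
For $a\in W$, we have $d_a=\pi_a-k_a\geq1/(2Lm)$.

On a heavy pair $\sqrt c\geq2/m$, so replacing $c$ by zero does not increase $(\sqrt c-1/m)^2$.
By lemmas \ref{basic}(ii) and \ref{W},
\begin{align}\label{hell}
\sum_{a,b}\left(\sqrt{\tilde c(a,b)}-1/m\right)^2\leq(L+1)D+|W^c|^2/m^2=O(LD).
\end{align}
By the triangle inequality in each row, the same bound holds for $\sum_a(\sqrt{d_a}-m^{-1/2})^2$.
Hence the set $Z=\{a:d_a<1/(2m)\}$ has $O(LmD)$ elements.

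First, we count the slow modes.
Consider the symmetric matrix $U(a,b)=\tilde c(a,b)/\sqrt{d_ad_b}$ on $\{a:d_a>0\}$.
It is similar to the stochastic matrix $\tilde c(a,b)/d_a$, so its eigenvalues satisfy $1=\mu_1\geq\mu_2\geq\cdots\geq-1$.
Let $U'(a,b)=m^{-2}/\sqrt{d_ad_b}$ for $a,b\notin Z$, and let $U'(a,b)=0$ otherwise.
Since $U'$ has rank at most one, the Eckart--Young theorem on best low-rank approximation gives
\begin{align}
\sum_{i\geq2}\mu_i^2\leq\sum_{a,b}(U(a,b)-U'(a,b))^2.
\end{align}
For $a,b\notin Z$, the summand is at most $16tm(\sqrt{\tilde c(a,b)}-1/m)^2$.
By (\ref{hell}), these pairs contribute $O(LtmD)$.
For any other pair with $\tilde c(a,b)>0$, suppose by symmetry that $d_a\leq d_b$.
Then $a\in Z$ and $d_b\geq1/(2Lm)$, so the summand is at most $2Lt\,\tilde c(a,b)/d_a$.
These pairs contribute at most $4Lt|Z|$.
Therefore
\begin{align}\label{modes}
|\{i\geq2:\mu_i>1/2\}|=O(L^2tmD).
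\end{align}

Next, we bound $\rho_a$ for $a\in W$.
Let $\psi_i$ be eigenfunctions of $\tilde c(a,b)/d_a$ with eigenvalues $\mu_i$, orthonormal with respect to the weights $d_a$.
They diagonalize $\tilde\cE$, and $\tilde\cE(\psi_i)=1-\mu_i$.
The Cauchy--Schwarz inequality gives
\begin{align}\label{CS}
(J_a-\tilde J_a)(h)^2\leq k_a\cE(h),\qquad
\tilde J_a(h)^2\leq d_a\sum_b\tilde c(a,b)(h(b)-h(a))^2.
\end{align}
In particular, $\tilde J_a(\psi_i)=0$ if $\mu_i=1$.
Expanding $h$ in the eigenfunctions, we get
\begin{align}
\tilde J_a(h)^2\leq\cE(h)\sum_{\mu_i<1}\frac{\tilde J_a(\psi_i)^2}{1-\mu_i}.
\end{align}
The row sums of $j$ vanish, so $|\sum_b\tilde j(a,b)|\leq\min\{k_a,d_a\}$.
By Parseval's identity and $\tilde j(a,a)=0$,
\begin{align}
\sum_i\tilde J_a(\psi_i)^2=\sum_b\frac{\tilde j(a,b)^2}{d_b}+\frac{(\sum_b\tilde j(a,b))^2}{d_a}\leq\sum_b\frac{\tilde j(a,b)^2}{d_b}+k_a.
\end{align}
Using this for the terms with $\mu_i\leq1/2$, we obtain $\rho_a\leq6k_a+r_a$ with
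\begin{align}\label{ra}
r_a=4\sum_b\frac{\tilde j(a,b)^2}{d_b}+2\sum_{1/2<\mu_i<1}\frac{\tilde J_a(\psi_i)^2}{1-\mu_i}.
\end{align}

Finally, we sum (\ref{ra}) over $a\in W$.
In the first sum, each $b\in Z$ contributes at most $t/m$, for a total of $O(LtD)$.
For $b\notin Z$, we have
\begin{align}
\frac{\tilde j(a,b)^2}{d_b}\leq2m\,\tilde c(a,b)\left(\sqrt{\nu(a,b)}-\sqrt{\nu(b,a)}\right)^2\leq2t\left(\sqrt{\nu(a,b)}-\sqrt{\nu(b,a)}\right)^2,
\end{align}
and the total is again $O(LtD)$ by lemma \ref{basic}(ii).
Since $d_a\leq L/m$ on $W$, (\ref{CS}) gives $\sum_{a\in W}\tilde J_a(\psi_i)^2\leq(2L/m)(1-\mu_i)$.
By (\ref{modes}), the second sum in (\ref{ra}) contributes $O(L^3tD)=O(D/L^2)$.
\end{proof}

We divide $W$ into $W_1=\{a\in W:k_a>0\}$ and $W_2=\{a\in W:k_a=0\}$.
It remains to treat the term $\pi_a-P(a,a)$ in lemma \ref{one}(ii).
This term caused the first-order effect in theorem \ref{memoryL}(ii).
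For $M<L$ its first-order part cancels, because $\langle v\rangle=0$.

\begin{lem}\label{first}
We have $\sum_{a\in W_2}\pi_a\Lambda(\pi_a)(\pi_a-P(a,a))\leq O(L^7D/m)$.
\end{lem}
\begin{proof}
Let $S_+$ and $S_-$ be the sums of the positive and negative parts of $\beta_1,\dots,\beta_L$.
Then
\begin{align}
\prod_i(1+\beta_i)\geq(1+S_+)(1-S_-)\geq1+v-\frac L4\sum_i\beta_i^2.
\end{align}
Put $\omega(a)=m\pi_a\Lambda(\pi_a)$.
By (\ref{diag}), $m$ times the sum in the lemma is at most
\begin{align}\label{three}
\Lambda(1/m)\langle\mathbf 1_{W_2}(u-v)\rangle+\langle\mathbf 1_{W_2}(\omega-\Lambda(1/m))(u-v)\rangle+\frac L4\sum_i\langle\mathbf 1_{W_2}\omega\beta_i^2\rangle.
\end{align}
Each $a\in W_1$ has $k_a>t/m$, so lemmas \ref{heavy} and \ref{W} give $|W_2^c|=O(L^5mD)$.
Since $\langle u-v\rangle=0$ and $v-u\leq L+1$, the first term of (\ref{three}) is at most $\Lambda(1/m)(L+1)|W_2^c|/m=O(L^7D)$.

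On $W$, (\ref{Lambda}) gives $\omega=O(L^2)$ and $|\omega-\Lambda(1/m)|=O(L|u|)$.
Lemma \ref{basic} gives $\langle\mathbf 1_Wu^2\rangle\leq4LD$ and $\langle v^2\rangle=O(L^2D)$.
Thus the other two terms are $O(L^4D)$.
\end{proof}

\subsection{Case of large $L$}\label{large}
\begin{thm}\label{main}
There are absolute constants $C$ and $L_0$ with the following property.
For Maurer's test and Coron's test with $L\geq L_0$, every source $\cS$ with memory $M<L$ satisfies
\begin{align}\label{mainineq}
F_0-F(\cS)\geq\left(1-\frac C{\ln L}\right)\{(L-M)\ln2-\gamma\}(1-H_\cS).
\end{align}
Moreover, both tests have $M^*=L$ for $L\geq L_0$.
\end{thm}
\begin{proof}
We bound $\sum_a\pi_ae_a$ separately on $W^c$, $W_1$ and $W_2$.
By lemmas \ref{one}(i) and \ref{W},
\begin{align}
\sum_{a\notin W}\pi_ae_a\leq\gamma(1-H_\cS)+O(D/\ln L).
\end{align}
For $a\in W_1$, we have $k_a>t/m\geq L^{-6}\pi_a\geq\pi_a^2$.
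By lemma \ref{one}(iii) with $\theta=L^{-6}$, and by lemmas \ref{heavy} and \ref{rho},
\begin{align}
\sum_{a\in W_1}\pi_ae_a\leq O(\ln L)\sum_{a\in W_1}(k_a+r_a)=O(L^{-1/4}D\ln L).
\end{align}
For $a\in W_2$, we have $\rho_a\leq r_a$ and $\Lambda(\pi_a)=O(L)$.
By lemmas \ref{one}(ii), \ref{rho} and \ref{first},
\begin{align}
\sum_{a\in W_2}\pi_ae_a\leq O(L^7D/m)+O(D/L).
\end{align}
Substituting these bounds and lemma \ref{concave} into (\ref{decomp}), we obtain
\begin{align}
F_0-F(\cS)\geq\left(1-O\left(\frac1{\ln L}\right)\right)D-\gamma(1-H_\cS).
\end{align}
Now $D\geq(L-M)(1-H_\cS)\ln2$ by lemma \ref{basic}(i).
Since $\gamma<\ln2$, the ratio of $(L-M)\ln2$ to $(L-M)\ln2-\gamma$ is bounded, and (\ref{mainineq}) follows.

We choose $L_0>e^C$.
Then the right-hand side of (\ref{mainineq}) is positive for every non-random source, so $M^*\geq L$ by lemma \ref{detect}.
Theorem \ref{memoryL} gives $M^*\leq L$.
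\end{proof}

\begin{thm}\label{sharp}
Let $L\to\infty$ with $M<L$ and $2^M/L\to\infty$. Then
\begin{align}
\inf_\cS\frac{F_0-F(\cS)}{1-H_\cS}=(1+o(1))\{(L-M)\ln2-\gamma\},
\end{align}
where the infimum is over the non-random ergodic sources with memory $M$.
\end{thm}
\begin{proof}
The lower bound is theorem \ref{main}.
Choose $T$ coprime to $L$ with $2^M-L\leq T<2^M$.
Since $\kappa(k)\to\gamma$, both tests satisfy
\begin{align}
F_0-F(\mathcal C_{M,T})=\Gamma(1/m)-\varphi(T)=(L-M)\ln2-\gamma+o(1).
\end{align}
As in the proof of theorem \ref{memoryL}, $\mathcal C_{M,T}$ is a weak limit of ergodic sources with memory $M$ whose entropies tend to zero.
Lemma \ref{cont} gives the upper bound.
\end{proof}

\subsection{Case of practical $L$}
We have not computed $L_0$, and the above proof gives a very large value.
For every $L$, the argument of lemma \ref{one}(i) shows $F_0-F(\cS)\geq D-\gamma$, so defects with $D>\gamma$ are detected.
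The next theorem treats the opposite end for all block lengths used in SP800-22.
By theorem \ref{memoryL}(ii), it fails for memory $L$.

\begin{thm}\label{local}
For every $L\geq6$, there is $\varepsilon_L>0$ such that Maurer's test and Coron's test detect every ergodic source with memory less than $L$ and $1-\varepsilon_L<H_\cS<1$.
\end{thm}
\begin{proof}
In this proof, implied constants may depend on $L$.
By lemma \ref{basic}(i), it is enough to show that $F(\cS)<F_0$ for small $D>0$.
Put $B(a,b)=P(a,b)-\pi_b$, so that $P^n(a,a)=\pi_a+B^n(a,a)$ for $n\geq1$.
By lemma \ref{basic}, $u$, $\beta$ and $B$ are $O(D^{1/2})$.
Thus, uniformly in $z$,
\begin{align}
\Delta_a:=G_a-G_a^0=zB(a,a)+z^2B^2(a,a)+O(zD^{3/2}).
\end{align}
Since $G_a\geq1$, we have $1/G_a-1/G_a^0\leq(-\Delta_a+\Delta_a^2)/(G_a^0)^2$.
By (\ref{ea}),
\begin{align}\label{loc}
\sum_a\pi_ae_a\leq\sum_a\pi_a\Lambda(\pi_a)\{-B(a,a)+B(a,a)^2\}-C_L\operatorname{tr}B^2+O(D^{3/2}),
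\end{align}
where $C_L$ does not depend on the source.

As in (\ref{diag}), $\operatorname{tr}P^2$ is the uniform average, over cyclic words of $2L$ bits, of the product of $1+\beta$ over the $2L$ windows of length $L$.
Each factor $\beta$ changes sign with the last bit of its window.
Among any two distinct windows, one has its last bit outside the other.
Hence the terms of degree one and two in $\beta$ have average zero, and $\operatorname{tr}B^2=\operatorname{tr}P^2-1=O(D^{3/2})$.

By (\ref{diag}) and (\ref{Lambda}), for a constant $\vartheta\in[-1,1]$,
\begin{align*}
-mB(a,a)&=u-v-\frac{v^2}2+\frac12\sum_i\beta_i^2+O(D^{3/2}),\\
m\pi_a\Lambda(\pi_a)&=\Lambda(1/m)(1+\vartheta u)+O(D).
\end{align*}
Put $y=u-v$.
Since $\langle y\rangle=0$, the right-hand side of (\ref{loc}) equals
\begin{align}
\frac{\Lambda(1/m)}m\left\langle\frac L2\beta^2-\frac{u^2}2+(1+\vartheta)uy-\left(\frac12-\frac1m\right)y^2\right\rangle+O(D^{3/2}).
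\end{align}
The last two terms in the average add up to at most $2mu^2/(m-2)$.
Up to $O(D^{3/2})$, we have $\langle u^2\rangle=2D$ and $\langle\beta^2\rangle=2\delta\leq2D$.
Also, (\ref{second}) gives $\sum_a\pi_a\Gamma(\pi_a)\leq F_0-(1-2/\sqrt m)D+O(D^{3/2})$.
Therefore
\begin{align}
F_0-F(\cS)\geq\left\{1-\frac2{\sqrt m}-\frac{\frac12+\ln m}m\left(L-1+\frac{4m}{m-2}\right)\right\}D-O(D^{3/2}).
\end{align}
The coefficient of $D$ exceeds $0.08$ for $L=6$ and increases with $L$.
\end{proof}

\section{Conclusion}
We determined how much memory a source needs to escape Yamamoto and Liu's test for every block length, and to escape Maurer's test and Coron's test for every sufficiently large block length.
Flipping destroys universality, so Yamamoto and Liu's test should accompany an unflipped test and should not replace it.
For large $L$, the two unflipped tests detect every defect with memory less than $L$, and their expected statistic bounds the entropy loss with an asymptotically optimal constant.
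At memory $L$, the same expected value is compatible with arbitrarily small entropy.
For $6\leq L\leq16$, we proved detection of sufficiently weak and sufficiently strong defects with memory less than $L$.
Whether $M^*=L$ holds in this range remains open.

\end{document}
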